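# Imagining Together: A Square-Root Threshold for Total Correlation in Pairwise-Interacting Teams That Cannot Talk

Claude

*Autonomous unpublished manuscript*

## Abstract

A team that loses communication can keep running its joint policy by imaginary play, in which every agent simulates its teammates. Karabag, Neary, and Topcu bounded the resulting loss in terms of the policy's total correlation, but their bound says little once this quantity exceeds a few nats. In this work, we determine how much total correlation a large team can tolerate. We consider $N$ agents with independent finite dynamics, a finite horizon, and bounded pairwise rewards. Each agent has total interaction weight at most $1$, of which no teammate carries more than $1/d$.

First, we introduce coupled imaginary play, in which a random seed agreed in advance steers the imaginary teammates. For every joint policy with total correlation $cN$, some such play preserves each agent's path distribution exactly and loses $O(\varepsilon\log^{3/2}(2/\varepsilon))$ in value, whenever $\varepsilon=(1+c)/\sqrt d\le1$. The bound does not otherwise depend on the horizon or on the numbers of agents, states, and actions. Next, we show that for $c\ge1$ this rate is optimal up to the logarithmic factor among all communication-free policies. The worst-case loss therefore vanishes as $d\to\infty$ exactly when $c=o(\sqrt d)$. Finally, we compute communication-free policies from a single rollout of the joint policy. In expectation they satisfy the same bound with $c$ replaced by its worst-case value, up to a chosen tolerance. The computation takes polynomial time when rewards are additive over time.

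## 1 Introduction

A joint policy lets each agent react to all of its teammates, and so it requires communication. Karabag, Neary, and Topcu [15] proposed to measure this requirement by the total correlation $C$ of the agents' paths. They showed that if the agents replace unreachable teammates by simulated ones, then the team's success probability drops by at most $\sqrt{1-e^{-C}}$. They then searched the joint state space for locally optimal policies with small $C$.

This approach does not extend to large teams. If each of $N$ agents depends on the others through even one bit, then $C$ can be of order $N$ and the guarantee is vacuous. Moreover, nothing ensures that a good policy with small $C$ exists, and the search space is exponential in $N$.

In this work, we show that a large team can give up far more dependency than this bound suggests. We keep the independent dynamics of [15] and work with a finite horizon. In place of one team-wide specification, we consider a weighted average of pairwise specifications, in which each agent's weight is spread over about $d$ or more teammates. Some restriction on the objective is necessary (§4). We assume no symmetry, convexity, or mixing. Our contributions are as follows.

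*(1) Coupled Imaginary Play.* Every agent runs the joint policy on an imaginary team. A shared seed steers the imaginary teammates, subject to the constraint that each imaginary team has exactly the full-communication distribution.

*(2) Theoretical Results: The Threshold for Total Correlation.* Let $c=C/N$. For every joint policy, some coupled imaginary play reproduces the path distributions of interacting pairs with average error $(1+c)/\sqrt d$, up to a logarithmic factor. One play serves all pairwise rewards, and the guarantee extends to history-dependent loss times. Conversely, for $c\ge1$ there are teams in which every communication-free policy loses $\Omega(\min\{1,c/\sqrt d\})$. For pairwise objectives, the tolerable total correlation is thus of order $N\sqrt d$.

*(3) Policy Synthesis from One Rollout.* We turn one sampled joint path into deterministic local policies by solving single-agent problems. For horizon $T$ and at most $A$ actions per agent, the expected loss obeys the same bound with $T\log A$ in place of $c$, plus a tolerance. For rewards that are additive over time, the running time is polynomial.

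**Outline.** §2 reviews related work and §3 fixes notation. §4 states the problem and gives an example. §5 describes coupled imaginary play, and §6 divides the total correlation among the agents. The performance guarantees and the lower bound are in §7, and the synthesis algorithm is in §8. All proofs are in the supplementary material.

## 2 Related Work

Our agents form a transition-independent system [6]. Imaginary play, and the use of total correlation [20] to analyze it, are due to [15]. Soudijani and Dimitrova [18] extend that analysis to restricted communication and obtain a bound of the same form. Those bounds apply to arbitrary team-wide events but need a dependency cost of order one for the whole team. Ours applies to pairwise objectives and allows a cost that grows faster than the team. Shared random signals have also been used to distill centralized policies in practice [16].

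Jackson and Lacker [14] compare full-information and distributed control of independent diffusions. For smooth convex costs on a $d$-regular graph they obtain a gap of $O(1/d)$, and they treat nonconvex costs under smallness conditions. Devey [13] studies interactions through the controls. Rates for nonconvex problems are known in the symmetric mean-field setting [11]. By contrast, we allow arbitrary finite dynamics and path-dependent rewards. We also reproduce any given joint policy, with an error governed by its total correlation.

Brandão and Harrow approximate the pair marginals of a quantum state on a high-degree graph by mixtures of product states [9]. They also approximate extendible non-signaling boxes by local ones [10]. Following Raghavendra and Tan [17], they condition on a few random sites, and we use this idea too. The additional difficulty here is that a joint policy does signal. Conditioning on a few agents therefore biases the future transitions of the others, which a real agent cannot imitate.

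With a single decision per agent, our question is close to the subsampling of dense constraint satisfaction problems [1, 4, 8]. For fixed alphabets, Bei and Wu [7] recently obtained the optimal sample size $O(\varepsilon^{-2})$. Thus the exponent $1/2$ is already known in that static setting. What is new here is the nearly optimal dependence on total correlation, for sequential decisions and uniformly over horizons and alphabets.

Our proofs borrow several tools. These are the sequence form of strategies [19], a pathwise maximal inequality in the style of [3], chaining with mutual information [5], and the principle that a gradient of low complexity permits a product approximation [12]. The lower bound uses Freivalds' matrix fingerprint and was suggested by the square-root protocol of Aaronson and Wigderson [2].

## 3 Preliminaries

Agent $i\in\{1,\dots,N\}$ has a finite Markov decision process (MDP) $(\mathcal S^i,s_I^i,\mathcal A^i,\mathcal T^i)$. Given the current states and actions, the agents transition independently. Let $A=\max_i|\mathcal A^i|$, and fix a horizon $T$. The path of agent $i$ is $x^i=a_0^is_1^i\cdots a_{T-1}^is_T^i$.

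A *joint policy* $\pi$ maps joint histories to distributions over joint actions. It induces a random joint path $X=(X^1,\dots,X^N)$ with distribution $P$ and marginals $P_i$ and $P_{ij}$. A policy is *silent* if each agent uses only its own history, private randomness, and a random seed shared before execution.

We write $H$ for entropy, $I$ for mutual information, and $KL$ for Kullback–Leibler divergence. Logarithms are natural. The total correlation of $\pi$, and its value per agent, are
$$C=\sum_iH(X^i)-H(X),\qquad c=C/N.$$
For a distribution $\mu$ and a function $g$, we write $\mu(g)$ for the expectation of $g$. The point mass at $x$ is $\delta_x$.

We list a joint path as one string. For each $t$, the string contains $a_t^1,\dots,a_t^N$ and then $s_{t+1}^1,\dots,s_{t+1}^N$. Let $U_i$ be the set of positions that belong to agent $i$. For a prefix $w$, define
$$D_i(w)=\prod_{u\in U_i,\ u\le|w|}P(w_u\mid w_{<u}).$$
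At a state position, this conditional distribution is given by $\mathcal T^i$. At an action position that follows a prefix of probability zero, we fix it arbitrarily.

## 4 Large Teams and Communication

A symmetric matrix $J$ with zero diagonal is *$d$-spread* if
$$0\le J_{ij}\le 1/d\quad\text{and}\quad\sum_jJ_{ij}\le1\qquad\text{for all }i,j.$$
An example is $1/d$ times the adjacency matrix of a $d$-regular graph. Throughout, $J$ is $d$-spread. A *pairwise objective* has the form
$$R(x)=\frac1N\Big[\sum_ir_i(x^i)+\sum_{i<j}J_{ij}\,r_{ij}(x^i,x^j)\Big],\qquad |r_{ij}|\le1.$$
We set $r_{ji}(y',y)=r_{ij}(y,y')$. The value $v$ of a policy is the expectation of $R$. Rewards may depend on entire paths. For instance, $r_{ij}$ may indicate that robots $i$ and $j$ reach their targets without ever colliding with each other.

For two distributions on joint paths, define
$$\Delta_J(P,Q)=\frac1N\sum_{i<j}J_{ij}\,\|P_{ij}-Q_{ij}\|_1\ \le 1.$$
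If $P_i=Q_i$ for all $i$, then $\Delta_J(P,Q)$ is the largest difference in value over all pairwise objectives.

**Problem statement.** (1) Execute a given joint policy without communication while keeping $\Delta_J$ small. (2) Determine the best possible error in terms of $c$ and $d$. (3) Compute good silent policies without building the joint state space.

**An illustrative example.** Each agent on a $d$-regular graph flips a coin and then announces a bit. Two neighbors earn $1$ if their announcements agree and $-1$ otherwise. Let the joint policy have everyone announce the parity of all the coins. Its value is $1/2$, and $c\le\log2$.

Under the imaginary play of [15], the announcements are independent fair bits, so the value is $0$ for every $d$. Giving all agents the same imaginary coins does not help, because each agent's real coin still flips its own announcement.

Suppose instead that the agents share a fair bit $z$. Each agent $i<N$ chooses the imaginary coin of agent $N$ so that its imagined parity equals $z$. Every imaginary team still has independent fair coins, and the value is now $1/2-1/N$.

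The example also shows why we restrict the objective. The team-wide event that agent 1 announces the true parity has probability $1$ under $\pi$. It has probability $1/2$ under every silent policy, however large $d$ is.

## 5 Decentralized Policy Execution with Coupled Imaginary Play

A *steering rule* for agent $i$ is a nonnegative function $\sigma$ on prefixes, with $\sigma(\emptyset)=1$, that satisfies the following conditions. Here $o$ ranges over the symbols that can follow the prefix $w$.

- If the next position is in $U_i$, then $\sigma(wo)=\sigma(w)$.
- Otherwise, $\sum_o\sigma(wo)=\sigma(w)$.

We call the distribution $\sigma D_i$ on joint paths *admissible for $i$*. These distributions form a compact convex set.

A *coupled imaginary play* consists of a finite random seed $W$ and steering rules $\sigma_i^W$ such that
$$\mathbb E[\sigma_i^WD_i]=P\qquad\text{for every }i.$$

> **Algorithm 1: Policy Execution with Coupled Imaginary Play**
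>
> The team draws $W$ before execution. Every agent $i$ sets $w=\emptyset$ and, for each position in order, appends a symbol $o$ to $w$:
> 1. At a teammate's position, sample $o$ with probability $\sigma_i^W(wo)/\sigma_i^W(w)$.
> 2. At one of its own action positions, sample $o\sim P(\cdot\mid w)$ and execute it.
> 3. At one of its own state positions, let $o$ be the observed state.

Given $W$, the agents are independent, and the string built by agent $i$ has distribution $\sigma_i^WD_i$. Hence the real path of agent $i$ has distribution $P_i$. We write $\widehat P$ for the joint distribution of the real paths. The imaginary play of [15] is the case with no seed and $\sigma_i=\prod_{j\ne i}D_j$.

## 6 Dividing the Intrinsic Dependencies Among the Agents

For $x$ in the support of $P$, define
$$\Lambda_i(x)=\log\frac{D_i(x)}{P_i(x^i)},\qquad c_i=\mathbb E\,\Lambda_i(X).$$
For a random variable $Z$, define
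$$\kappa_i(Z)=\sum_{u\in U_i}I(X_u;Z\mid X_{<u}).$$
This quantity measures how much $Z$ reveals about the symbols that agent $i$ cannot steer.

**Lemma 6.1.**

(i) *We have $\sum_ic_i=C$ and $c_i\le T\log A$.*

(ii) *Let $\rho$ be admissible for $i$ and supported within the support of $P$, and let $\mu$ be its marginal on agent $i$'s paths. For every $g\ge0$,*
$$\mathbb E_{x\sim\rho}\big[e^{-\Lambda_i(x)}g(x^i)\big]\le P_i(g).$$
*Moreover, $KL(\mu\,\|\,P_i)\le\rho(\Lambda_i)$.*

(iii) *Let $Y^1,\dots,Y^N$ be finite random variables that are independent given $X$. For a set $K$ of agents and $Z=(X^j,Y^j)_{j\in K}$,*
$$\sum_{i\notin K}\kappa_i(Z)\le\sum_{j\in K}\big[c_j+I(X;Y^j)\big].$$

By part (iii), revealing an agent's path costs its teammates only that agent's share $c_j$ of the total correlation, however long the path is.

## 7 Performance Guarantees for Large Teams

Define
$$\Phi(\varepsilon)=128\,\varepsilon\,\big(2+\log(1/\varepsilon)\big)^{3/2}\qquad(0<\varepsilon\le1),$$
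with $\Phi(0)=0$ and $\Phi(\varepsilon)=\Phi(1)$ for $\varepsilon>1$. This function is concave and nondecreasing.

**On following a seed at several resolutions.** An agent cannot reproduce a prescribed path, because it does not control its transitions. The next lemma shows that it can stay consistent with a whole hierarchy of partial descriptions at once. Failing at a fine level does not spoil the coarser levels.

**Lemma 7.1.** *Fix an agent $i$. Let $Z_0,\dots,Z_{n+1}$ be finite random variables, jointly distributed with $X$, such that $Z_0$ is constant and each is a function of the next. Then there is a random joint path $\widehat X\sim P$ whose distribution given $Z_{n+1}$ is admissible for $i$. Moreover, for $1\le k\le n+1$ there are $[0,1]$-valued random variables $m_k$ and $\hat f_k$ such that, with $f_k=1-m_1\cdots m_k$,*
$$\mathbb E(1-m_k)^2\le2\kappa_i(Z_k),\tag{1}$$
*and, for every function $g$,*
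$$\mathbb E\big[g(X,Z_k)-g(\widehat X,Z_k)\big]=\mathbb E\big[f_k\,g(X,Z_k)-\hat f_k\,g(\widehat X,Z_k)\big].\tag{2}$$

**Relating the team's loss to single-agent problems.** Let $\mu=(\mu_1,\dots,\mu_N)$ be a tuple of distributions on individual paths. Write $R(\mu)$ for the expectation of $R$ under their product. For a joint path $x$, define
$$F_i^{x,\mu}(y)=\frac12\sum_jJ_{ij}\big[r_{ij}(y,x^j)+\mu_j(r_{ij}(y,\cdot))\big]\in[-1,1].$$
This is agent $i$'s interaction reward when each teammate follows $x$ or $\mu$ with equal probability. Every bilinear form $r$ satisfies
$$r(\alpha,\beta)-r(\alpha',\beta')=r\big(\alpha-\alpha',\tfrac{\beta+\beta'}2\big)+r\big(\tfrac{\alpha+\alpha'}2,\beta-\beta'\big).$$
Summing over pairs gives
$$R(x)-R(\mu)=\frac1N\sum_i\big[(r_i+F_i^{x,\mu})(x^i)-\mu_i(r_i+F_i^{x,\mu})\big].\tag{3}$$
Also, as a function of $\mu_i$ alone,
$$N\,R\Big(\frac{\delta_x+\mu}2\Big)=\frac12\,\mu_i(r_i+F_i^{x,\mu})+\text{constant},\tag{4}$$
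where the average is taken agent by agent. The next lemma says that an agent acting alone can nearly match the reward that the full-communication path earns under $F_i^{X,\mu}$.

**Lemma 7.2.** *Let $\mu=\mu(X)$ be any function of $X$. Given $X$, draw $Y^j\sim\mu_j$ independently. Suppose that $B\ge1+c$, that $\sum_jI(X;Y^j)\le NB$, and that $\varepsilon=B/\sqrt d\le1$. Then for every $i$ there is a random joint path $\widehat X_i\sim P$, whose distribution given $X$ is admissible for $i$, such that*
$$\frac1N\sum_i\mathbb E\big[F_i^{X,\mu}(X^i)-F_i^{X,\mu}(\widehat X_i^{\,i})\big]\le\Phi(\varepsilon).$$

**On the performance of coupled imaginary play.** We now state the main result.

**Theorem 7.3.** *For every joint policy with total correlation $cN$ and every $d$-spread $J$, there is a coupled imaginary play such that $\widehat P_i=P_i$ for all $i$ and*
$$\Delta_J(P,\widehat P)\le\Phi\Big(\frac{1+c}{\sqrt d}\Big).$$
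*In particular, this one play changes the value of every pairwise objective with weights $J$ by at most this amount.*

The team need not stop talking in advance. As in [15], let an arbitrary function of the joint history $s_0a_0\cdots s_{t-1}a_{t-1}$ decide whether the whole team can communicate at time $t$. The agents follow $\pi$ until the first loss, at which point they all know the prefix $w$. They then run the play of Theorem 7.3 for $P(\cdot\mid w)$ and ignore the channel. The seeds for all prefixes are drawn in advance.

**Theorem 7.4.** *Let $Q$ be the resulting distribution of joint paths, and let $q$ be the probability that a loss occurs. Then $Q_i=P_i$ for all $i$, and*
$$\Delta_J(P,Q)\le\Phi\Big(\frac{q+c}{\sqrt d}\Big).$$

**On the optimality of the bound.** Pinsker's inequality might suggest an error of order $\sqrt{c/d}$. The linear dependence on $c$ is nevertheless necessary.

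**Theorem 7.5.** *Let $d$ and $n$ be integers with $1\le n\le\sqrt d$. There is a team of $2d$ agents, with two states and two actions each and horizon $2n$, and a pairwise objective with $d$-spread weights, such that some joint policy with $c\le n\log2$ outperforms every silent policy by at least $n/(40\sqrt d)$.*

Given $c_0\ge1$, take $n=\lfloor\min\{c_0,\sqrt d\}\rfloor$. Over all teams, pairwise objectives, and joint policies with $c\le c_0$, the worst-case loss of the best silent policy then lies between
$$\frac1{80}\min\Big\{1,\frac{c_0}{\sqrt d}\Big\}\qquad\text{and}\qquad\Phi\Big(\frac{2c_0}{\sqrt d}\Big).$$
It tends to zero if and only if $c_0/\sqrt d\to0$.

Since $c\le T\log A$ for every joint policy, good minimum-dependency policies always exist when $d$ is large.

**Corollary 7.6.** *For every pairwise objective with $d$-spread weights, some deterministic silent policy is within $\Phi((1+T\log A)/\sqrt d)$ of the optimal joint policy. This silent policy has zero total correlation. For $A=2$ and $T\ge2$, the worst-case gap is $\Omega(\min\{1,T/\sqrt d\})$.*

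## 8 Policy Synthesis from a Single Rollout

The proof of Theorem 7.3 does not give an efficient construction. When the objective is known, however, identities (3) and (4) lead to a simple algorithm. We identify a local policy with its path distribution.

> **Algorithm 2: Synthesis from One Rollout**
>
> Input: one joint path $X$ sampled from $\pi$, and a tolerance $\eta>0$.
> 1. Start from fixed deterministic Markov local policies $\mu_1,\dots,\mu_N$.
> 2. For every $i$, compute a deterministic local policy $\mu_i'$ that maximizes $\mu_i'(r_i+F_i^{X,\mu})$.
> 3. If some $\mu_i'$ improves on $\mu_i$ by more than $\eta$, replace that one policy and return to step 2. Otherwise, output $\mu$.
>
> All ties are broken by a fixed rule.

**Theorem 8.1.** *Consider a pairwise objective with $d$-spread weights and $|r_i|\le1$. For every joint policy $\pi$, Algorithm 2 stops after at most $6N/\eta$ replacements. Its output is silent and satisfies*
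$$\mathbb E\,v(\mu)\ge v(\pi)-\eta-\Phi\Big(\frac{1+T\log A}{\sqrt d}\Big),$$
*where the expectation is over the rollout. If every reward is a sum over time of tabulated functions of the current states and actions, then the number of arithmetic operations is polynomial in $N$, $T$, $A$, $\max_i|\mathcal S^i|$, and $1/\eta$.*

The algorithm finds only an approximate local optimum of the left-hand side of (4), and this suffices. It needs nothing about $\pi$ beyond the one sampled path. It does not find a good joint policy by itself.

## 9 Conclusions

For transition-independent teams with $d$-spread pairwise objectives, a total correlation of $o(\sqrt d)$ per agent can be removed at vanishing cost as $d\to\infty$. A total correlation of order $\sqrt d$ per agent cannot always be removed. Imaginary play attains this threshold once the imaginary teams are coupled.

These results describe scaling: the constants are large, and we report no experiments. We leave open the logarithmic factor, the exact rate for $c<1$, and rewards that involve three or more agents.

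---

# Supplementary Material

## A Proofs of the Technical Results

### Proof of Lemma 6.1

(i) Since $P=\prod_iD_i$, we have $\sum_i\Lambda_i=\log(P/\prod_iP_i)$, whose expectation is $C$. By definition,
$$c_i=H(X^i)-\sum_{u\in U_i}H(X_u\mid X_{<u}).\tag{5}$$
Expand $H(X^i)$ by the chain rule. At a state position, both conditional distributions are given by $\mathcal T^i$, so the two terms cancel. Each of the $T$ action positions contributes at most $\log A$.

(ii) Write $\rho=\sigma D_i$. On the support of $P$, we have $\rho(x)e^{-\Lambda_i(x)}=\sigma(x)P_i(x^i)$. For fixed $x^i$, summing $\sigma(x)$ over the other symbols, from last to first, gives $1$. This proves the first inequality. Taking $g=\mu/P_i$ and applying Jensen's inequality gives $\mathbb E_\rho[\log g(x^i)-\Lambda_i(x)]\le0$, which is the second.

(iii) By the chain rule, subadditivity of entropy, and conditional independence,
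$$\sum_{i=1}^N\kappa_i(Z)=I(X;Z)\le\sum_{j\in K}\big[H(X^j)+H(Y^j)-H(Y^j\mid X)\big].$$
For $j\in K$, the variable $Z$ determines $X^j$, so (5) gives $\kappa_j(Z)=H(X^j)-c_j$. Subtracting these terms proves the claim. ∎

### Proof of Lemma 7.1

For each value $z$ of $Z_k$ with positive probability, factor the conditional distribution of $X$ as $\sigma_zD_z$. Here $D_z$ is the product of the one-symbol conditional probabilities at positions in $U_i$, and $\sigma_z$ is their product at the other positions. Conditional probabilities after null prefixes are arbitrary, except that at level $0$ we take $D_z=D_i$. Each $\sigma_z$ is a steering rule.

*Step 1: One level.* Fix a value $z^-$ of $Z_{k-1}$. Let $z$ range over the compatible values of $Z_k$, with conditional probabilities $\omega_z$. Then $\sum_z\omega_z\sigma_zD_z=\sigma_{z^-}D_{z^-}$. Define
$$\ell_z(w)=\min_{w'\text{ prefix of }w}\frac{D_z(w')}{D_{z^-}(w')},\qquad e(w)=\sigma_{z^-}(w)-\sum_z\omega_z\ell_z(w)\sigma_z(w).$$
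The minimum includes $w'=\emptyset$ and $w'=w$, and a ratio with zero denominator counts as $0$.

The function $\ell_z$ starts at $1$, never increases along a path, and changes only at positions in $U_i$. We claim that $e\ge0$. If $D_{z^-}(w)=0$, then every $\ell_z(w)$ vanishes. Otherwise, the claim follows from $\ell_z(w)\le D_z(w)/D_{z^-}(w)$. Also, $e(\emptyset)=0$, and $\sum_oe(wo)=e(w)$ when the next position is not in $U_i$.

At such a position, let $\psi(o\mid w)=e(wo)/e(w)$, or any distribution if $e(w)=0$. For a steering rule $\sigma$, define $\chi=\chi_z[\sigma]$ by $\chi(\emptyset)=0$ and
$$\chi(wo)=\begin{cases}\chi(w)+\big(\ell_z(w)-\ell_z(wo)\big)\sigma(w)&\text{if the next position is in }U_i,\\ \chi(w)\,\psi(o\mid w)&\text{otherwise.}\end{cases}$$
Put $L_z\sigma=\ell_z\sigma+\chi_z[\sigma]$. In words, the agent follows $\sigma$ until $\ell_z$ drops below a uniformly random threshold, and follows $\psi$ afterwards.

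The recursion shows that $L_z$ is linear, maps steering rules to steering rules, and satisfies $L_z\sigma\ge\ell_z\sigma$. The functions $\sum_z\omega_z\chi_z[\sigma_z]$ and $e$ have the same initial value and satisfy the same recursion. They are therefore equal, which gives
$$\sum_z\omega_zL_z\sigma_z=\sigma_{z^-}.\tag{6}$$

*Step 2: All levels.* Given $Z_{n+1}=z_{n+1}$, let $z_0,\dots,z_n$ be the values that it determines. Draw $\widehat X$ from the admissible distribution
$$D_i\cdot L_{z_1}\cdots L_{z_{n+1}}\sigma_{z_{n+1}}.$$
By (6), linearity, and downward induction on $k$,
$$\Pr(\widehat X=\cdot\mid Z_k=z_k)=D_i\cdot L_{z_1}\cdots L_{z_k}\sigma_{z_k}\ \ge\ D_i\,\ell_{z_1}\cdots\ell_{z_k}\,\sigma_{z_k}.\tag{7}$$
The case $k=0$ shows that $\widehat X\sim P$.

When $\Pr(X=x\mid z_l)>0$, define
$$m_l(x,z_l)=\ell_{z_l}(x)\,\frac{D_{z_{l-1}}(x)}{D_{z_l}(x)}\in(0,1],$$
and set $m_l(x,z_l)=0$ otherwise. The ratios telescope, so (7) implies
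$$\Pr(\widehat X=x\mid z_k)\ge m_1(x,z_1)\cdots m_k(x,z_k)\Pr(X=x\mid z_k).$$
Choose $\hat f_k(x,z_k)\in[0,1]$ so that multiplying the left-hand side by $1-\hat f_k$ gives equality. Evaluate $m_l$ at $(X,Z_l)$ and $\hat f_k$ at $(\widehat X,Z_k)$. Then
$$\mathbb E\big[(1-f_k)\,g(X,Z_k)\big]=\mathbb E\big[(1-\hat f_k)\,g(\widehat X,Z_k)\big],$$
which is (2).

*Step 3: The cost of a level.* Given $Z_k$, the process
$$S_u=\frac{D_{Z_{k-1}}(X_{\le u})}{D_{Z_k}(X_{\le u})}$$
is a positive supermartingale with $S_0=1$. Let $S_u^*$ be its running maximum, and let $S$ and $S^*$ be the final values. Then $m_k=S/S^*$.

Define $G_u=\log S_u^*+S_u/S_u^*-1$, so that $G_0=0$. We have
$$G_u-G_{u-1}\le\frac{S_u-S_{u-1}}{S_{u-1}^*}.$$
This is an equality if the maximum does not change, and otherwise it follows from $\log t\le t-1$. Hence the final value $G$ satisfies $\mathbb EG\le0$.

Since $(1-m)^2/2\le m-1-\log m$ for $m\in(0,1]$,
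$$\tfrac12\mathbb E(1-m_k)^2\le\mathbb E[G-\log S]\le\mathbb E[-\log S]=\kappa_i(Z_k)-\kappa_i(Z_{k-1})\le\kappa_i(Z_k).\qquad∎$$

### Proof of Lemma 7.2

Write $F_i=F_i^{X,\mu}$ and $b=\log(1/\varepsilon)$. Let $p_k=4^{k-1}B/d$, and let $n\ge1$ be the largest index with $p_n\le1/B$. Then
$$p_n>\frac1{4B},\qquad n\le1+\frac b{\log2}.$$

Draw nested random sets $K_1\subseteq\dots\subseteq K_n$ of agents, independently of $(X,Y)$. To do so, give each agent an independent uniform label in $[0,1]$, and put it in $K_k$ if its label is at most $p_k$. Write $K$ for the whole sequence. Draw the index $i$ uniformly and independently as well. Expectations and $L^2$ norms below include these choices.

*Step 1: Construction.* For each fixed $(i,K)$, apply Lemma 7.1 with
$$Z_k=(X^j,Y^j)_{j\in K_k}\quad(1\le k\le n),\qquad Z_{n+1}=(X,Y).$$
This defines $\widehat X$. Given $(i,K)$, it has distribution $P$. Given $(i,K,X,Y)$, its distribution is admissible for $i$, and by convexity the same holds given $(i,X)$. We take $\widehat X_i$ to be this path for the given index $i$.

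For a possibly random function $g$ on agent $i$'s paths, write
$$\mathcal E(g)=\mathbb E\big[g(X^i)-g(\widehat X^i)\big].$$
We must show that $\mathcal E(F_i)\le\Phi(\varepsilon)$.

If $i\in K_l$, we use $(1-m_l)^2\le1$. Otherwise, we use (1) and Lemma 6.1(iii). This gives
$$\mathbb E(1-m_l)^2\le p_l+2p_l(c+B)\le4Bp_l.$$
Since $f_k\le\sum_{l\le k}(1-m_l)$, the triangle inequality yields
$$\|f_k\|_2\le\gamma_k:=4\sqrt{Bp_k}.\tag{8}$$
Note that $\gamma_k\ge\gamma_1=4\varepsilon$. Applying (2) to functions of the path alone gives
$$\mathbb E[\hat f_k\,g(i,\widehat X)]=\mathbb E[f_k\,g(i,X)]\qquad\text{for every }g.\tag{9}$$

*Step 2: Estimating $F_i$ from the sampled agents.* Let $h_k(y)$ be the nearest point of $[-1,1]$ to
$$\frac1{2p_k}\sum_{j\in K_k}J_{ij}\big[r_{ij}(y,X^j)+r_{ij}(y,Y^j)\big].$$
Given $(i,K)$, the function $h_k$ is determined by $Z_k$. Put $\xi_k=h_k-F_i$.

Fix $i$, $X$, and $y$. The displayed expression is a sum over all agents $j$ of independent terms, with total mean $F_i(y)$. Its variance is at most $\sum_jJ_{ij}^2/p_k\le1/(p_kd)$. Each centered term is at most $2/(p_kd)$ in absolute value. Projecting onto $[-1,1]$ can only reduce the error, and it ensures $|\xi_k|\le2$. Bernstein's inequality therefore gives, for $0\le t\le2$,
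$$\Pr(|\xi_k(y)|\ge t)\le2\exp\Big(-\frac{p_kd\,t^2}{2+4t/3}\Big)\le2e^{-p_kd\,t^2/5}.$$
The variance bound and integration of this tail give
$$\mathbb E[\xi_k(y)^2\mid i,X]\le\frac1{p_kd},\qquad\mathbb E\big[e^{p_kd\,\xi_k(y)^2/10}\mid i,X\big]\le3.\tag{10}$$

The first bound applies at $y=X^i$. It cannot be applied at $\widehat X^i$, which depends on the sample. Instead, let $V_k=p_kd\,\xi_k(\widehat X^i)^2/10$. Apply Lemma 6.1(ii) conditionally on $(i,K,X,Y)$, and then apply (10). We obtain
$$\mathbb E\,e^{V_k-\Lambda_i(\widehat X)}\le\mathbb E\sum_yP_i(y)\,e^{p_kd\,\xi_k(y)^2/10}\le3.\tag{11}$$

*Step 3: A weighted error bound.* Let $f$ and $\hat f$ be $[0,1]$-valued random variables that satisfy the identity (9). Suppose that $\|f\|_2\le\gamma$ and $\gamma\ge4\varepsilon$. We claim that, for every level $l$,
$$\mathbb E\big[f\,|\xi_l(X^i)|\big]+\mathbb E\big[\hat f\,|\xi_l(\widehat X^i)|\big]\le7\gamma\sqrt{\frac{B+b}{p_ld}}.\tag{12}$$

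The first term is at most $\gamma/\sqrt{p_ld}$, by (10) and Cauchy–Schwarz.

For the second term, write $\Lambda^+=\max\{\Lambda,0\}$. We have $\Lambda^+\le\Lambda+e^{-\Lambda}$, and Lemma 6.1(ii) gives $\mathbb Ee^{-\Lambda_i(X)}\le1$. Hence $\mathbb E\Lambda_i^+(X)\le c+1\le B$. Since the square root is subadditive and $\sqrt t\le e^t$,
$$\sqrt{V_l}\le\sqrt{\Lambda_i^+(\widehat X)+b}+e^{V_l-\Lambda_i(\widehat X)-b}.$$
Multiply by $\hat f$, and use (9), (11), and Cauchy–Schwarz:
$$\mathbb E\big[\hat f\sqrt{V_l}\big]\le\mathbb E\Big[f\sqrt{\Lambda_i^+(X)+b}\Big]+3\varepsilon\le\tfrac74\,\gamma\sqrt{B+b}.$$
Now (12) follows from $|\xi_l(\widehat X^i)|=\sqrt{10V_l/(p_ld)}$ and $1+\frac74\sqrt{10}<7$.

*Step 4: Summing over the levels.* We have
$$F_i=h_1+\sum_{k=2}^n(h_k-h_{k-1})-\xi_n.$$
We bound the three parts in turn, using $\sqrt{B(B+b)/d}\le\varepsilon\sqrt{1+b}$.

- Since $|h_1|\le1$, equations (2), (8), and (9) give $\mathcal E(h_1)\le2\gamma_1=8\varepsilon$.

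- For $2\le k\le n$, the function $h_k-h_{k-1}=\xi_k-\xi_{k-1}$ is determined by $Z_k$ given $(i,K)$. Apply (2), and then apply (12) with $(f_k,\hat f_k)$ at levels $k$ and $k-1$. This gives
$$\mathcal E(h_k-h_{k-1})\le21\gamma_k\sqrt{\frac{B+b}{p_kd}}\le84\,\varepsilon\sqrt{1+b}.$$

- Applying (12) with $f=\hat f=1$ and $\gamma=4$ gives
$$\mathcal E(-\xi_n)\le28\sqrt{\frac{B+b}{p_nd}}\le56\,\varepsilon\sqrt{1+b}.$$

Altogether,
$$\mathcal E(F_i)\le84\,n\,\varepsilon\sqrt{1+b}\le128\,\varepsilon(1+b)^{3/2}\le\Phi(\varepsilon).\qquad∎$$

### Proof of Theorem 7.3

Let $\varepsilon=(1+c)/\sqrt d$. If $\varepsilon>1$, any coupled imaginary play works, because $\Delta_J\le1$. Assume $\varepsilon\le1$.

*Step 1: A fixed objective.* Fix the rewards $r_{ij}$, and take $r_i=0$. We use a simulated joint path $X\sim P$ as the seed. Let $\mathcal K_i$ be the set of maps $x\mapsto\rho_i^x$, from the support of $P$ to distributions admissible for $i$, such that $\mathbb E\rho_i^X=P$. This set is compact, and it contains the constant map $\rho_i^x=P$. Every element of $\prod_i\mathcal K_i$ defines a coupled imaginary play.

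Let $\mu_i(x)$ be the marginal of $\rho_i^x$ on agent $i$'s paths. Choose an element of $\prod_i\mathcal K_i$ that maximizes
$$\mathbb E\,R\Big(\frac{\delta_X+\mu(X)}2\Big).$$
Given $X$, draw $Y^j\sim\mu_j(X)$. By Lemma 6.1(ii),
$$I(X;Y^j)\le\mathbb E\,KL(\mu_j(X)\,\|\,P_j)\le\mathbb E\,\rho_j^X(\Lambda_j)=c_j.$$
Hence Lemma 7.2 applies with $B=1+c$.

The distribution of $\widehat X_i$ given $X$ belongs to $\mathcal K_i$. By (4) and optimality in the $i$-th coordinate,
$$\mathbb E\,\mu_i(F_i^{X,\mu})\ge\mathbb E\,F_i^{X,\mu}(\widehat X_i^{\,i}).$$
Substituting into (3) and using Lemma 7.2 gives
$$P(R)-\widehat P(R)=\mathbb E\big[R(X)-R(\mu(X))\big]\le\Phi(\varepsilon).$$

*Step 2: All objectives at once.* The tuples $(\widehat P_{ij})_{i<j}$ produced by $\prod_i\mathcal K_i$ form a compact set in a finite-dimensional space. Its convex hull is compact. Every point of the hull comes from a coupled imaginary play, obtained by adding the mixture index to the seed.

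The difference $P(R)-\widehat P(R)$ is affine in this tuple and linear in the rewards, which range over a cube. By the minimax theorem and Step 1, one point of the hull makes this difference at most $\Phi(\varepsilon)$ for all rewards. Its maximum over the rewards is $\Delta_J(P,\widehat P)$. ∎

### Proof of Theorem 7.4

Let $w$ be the prefix at the first loss, or the whole path if there is no loss. Let $C_w$ be the total correlation of $P(\cdot\mid w)$.

The proof of Theorem 7.3 uses only that $X$ is a finite string whose positions belong to agents. Algorithm 1 additionally needs the state positions to follow $\mathcal T^i$. Both properties hold for the continuation after $w$. Therefore, given $w$, the single-agent marginals are exact and
$$\Delta_J\big(P(\cdot\mid w),Q(\cdot\mid w)\big)\le\Phi\Big(\frac{\mathbf 1\{\text{loss}\}+C_w/N}{\sqrt d}\Big).$$

Let $w^i$ be agent $i$'s part of $w$. Splitting the likelihood ratio at $w$ gives
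$$C=\mathbb E\log\frac{P(w)}{\prod_iP_i(w^i)}+\mathbb E\,KL\Big(P(\cdot\mid w)\,\Big\|\,\prod_iP_i(\cdot\mid w^i)\Big).$$
The first term is the divergence between the distributions of the stopped prefix under $P$ and under $\prod_iP_i$, so it is nonnegative. The second term is at least $\mathbb EC_w$, because the product of the marginals minimizes the divergence to a product distribution. Thus $\mathbb EC_w\le C$, as in [15].

The prefix $w$ has the same distribution under $P$ and $Q$. Convexity of $\Delta_J$, together with concavity and monotonicity of $\Phi$, completes the proof. ∎

### Proof of Theorem 7.5

*The team.* There are $d$ left agents and $d$ right agents. We set $J_{ij}=1/d$ between the two sides and $J_{ij}=0$ within a side. States and actions are bits, and every transition produces an independent fair bit. An agent's *answer* is its last $n$ actions, $(a_n,\dots,a_{2n-1})\in\mathbb F_2^n$.

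Divide the left agents into $n^2$ groups, indexed by $(k,l)\in\{1,\dots,n\}^2$. Each group has size at least $\lfloor d/n^2\rfloor\ge d/(2n^2)$.

Consider a left agent $i$ in group $(k,l)$, with first coin $\theta=s_1^i$ and answer $\alpha$. Consider a right agent $j$, with coins $y=(s_1^j,\dots,s_n^j)$ and answer $\beta$. Their reward is
$$r_{ij}=\tfrac78(-1)^{\alpha\cdot y+\beta_k}+\tfrac18(-1)^{\alpha_l+\theta}.$$
All individual rewards are zero. Thus $R$ is half of the average reward over the $d^2$ edges.

*Silent policies.* Fix an edge. Condition on the seed, on the private randomness, and on all states of the two agents other than $\theta$ and $y$. Then $\theta$ and $y$ remain independent and uniform, $\alpha$ is a function of $\theta$, and $\beta$ is a function of $y$.

For $\alpha'\in\mathbb F_2^n$, let $g(\alpha')=\mathbb E_y(-1)^{\alpha'\cdot y+\beta_k(y)}$. Parseval's identity gives $\sum_{\alpha'}g(\alpha')^2=1$. If $\alpha^*$ maximizes $g$, then $g(\alpha')\le1/\sqrt2$ for every $\alpha'\ne\alpha^*$.

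With probability $1/2$ we have $\theta\ne\alpha_l^*$. In that case, whether or not the left agent answers $\alpha^*$, the expected reward is at most
$$\max\Big\{\frac78-\frac18,\ \frac7{8\sqrt2}+\frac18\Big\}=\frac34.$$
In the other case it is at most $1$. Every edge therefore has expected reward at most $7/8$.

*A joint policy.* All agents play $0$ for the first $n$ steps. They then form the matrix $z\in\mathbb F_2^{n\times n}$ whose entry $z_{kl}$ is the majority of the first coins in group $(k,l)$, with ties resolved to $0$. A left agent in group $(k,l)$ answers with row $k$ of $z$. A right agent answers with $zy$. Only $n$ actions of each agent are random, so the expansion of (5) gives $c\le n\log2$.

On every edge, $\alpha\cdot y=\beta_k$. Within a group of size $m$, the signs $(-1)^{\alpha_l+\theta}$ add up to $|\Sigma_m|$, where $\Sigma_m$ is a sum of $m$ independent fair signs. By Hölder's inequality,
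$$\mathbb E|\Sigma_m|\ge\frac{(\mathbb E\Sigma_m^2)^{3/2}}{(\mathbb E\Sigma_m^4)^{1/2}}\ge\sqrt{m/3}.$$
The expected average edge reward is therefore at least
$$\frac78+\frac{n^2}{8d}\sqrt{\frac d{6n^2}}=\frac78+\frac n{8\sqrt{6d}}.$$
The gap in value is at least $n/(16\sqrt{6d})\ge n/(40\sqrt d)$. ∎

### Proof of Corollary 7.6

Apply Theorem 7.3 to an optimal joint policy, and use Lemma 6.1(i). Fix the seed and the agents' private randomness at values that do not decrease the expected reward. The resulting local policies are deterministic, so the agents' paths are independent.

For the lower bound, apply Theorem 7.5 with $n=\lfloor\min\{T/2,\sqrt d\}\rfloor$, and append steps that do not affect the reward. ∎

### Proof of Theorem 8.1

By (4), each replacement increases $N\,R((\delta_X+\mu)/2)$ by more than $\eta/2$. This quantity lies in $[-3N/2,3N/2]$, so there are at most $6N/\eta$ replacements.

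Let $B=1+T\log A$ and $\varepsilon=B/\sqrt d$. If $\varepsilon>1$, the value bound follows from $|R|\le3/2$. Assume $\varepsilon\le1$. The output $\mu$ is a function of $X$, and $B\ge1+c$ by Lemma 6.1(i).

Let $\nu_j$ be the path distribution of agent $j$ under uniformly random actions. Every local policy has path distribution at most $A^T\nu_j$ pointwise. For $Y^j\sim\mu_j$, it follows that
$$I(X;Y^j)\le\mathbb E\,KL(\mu_j\,\|\,\nu_j)\le T\log A.$$
Hence Lemma 7.2 applies.

Given $X$, the distribution of $\widehat X_i$ is admissible. By Algorithm 1, the distribution of $\widehat X_i^{\,i}$ is then that of a randomized local policy, which is a mixture of deterministic ones. The stopping condition gives
$$\mu_i(r_i+F_i^{X,\mu})\ge\mathbb E\big[(r_i+F_i^{X,\mu})(\widehat X_i^{\,i})\mid X\big]-\eta.$$
Substitute this into (3) and take expectations. The terms $r_i$ cancel because $\widehat X_i\sim P$. Lemma 7.2 then gives
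$$v(\pi)-\mathbb E\,v(\mu)\le\eta+\Phi(\varepsilon).$$

Finally, suppose that the rewards are additive over time. Then so is $r_i+F_i^{X,\mu}$. Its coefficients are determined by $X$ and by the teammates' state-action distributions at each time, which forward recursion computes. Backward induction on agent $i$'s own MDP gives a deterministic Markov maximizer. Each of the at most $6N/\eta+1$ rounds thus takes polynomially many operations. ∎
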